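# The True Sample Complexity of Active Learning Without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Hanneke and Vaughan proved that, on i.i.d. data labeled by a class of finite VC dimension, every passive learning algorithm is asymptotically beaten by some active one. We determine what this theorem needs from the data. Among all processes that explore the test distribution, it holds exactly for those that visit a sublinear number of cells of every countable partition. These include all stationary ergodic processes. We then drop every assumption on the data. For VC dimension $d$ and an arbitrary sequence of points, a deterministic algorithm reconstructs the first $t\cdot\mathrm{polylog}(t)$ labels from $t$ requests, except at budgets near a sparse set of positions. At most $d\log^* n$ of the first $n$ positions lie in this set, and this bound is optimal up to an additive constant.

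## 1 Introduction

In many applications of machine learning, examples are cheap to collect and expensive to label. An *active* learning algorithm chooses which examples to have labeled, while a *passive* one is given the labels of an initial segment of the data. A central question is when this choice reduces the number of labels needed.

Balcan, Hanneke and Vaughan [2] gave a general answer in the realizable case. For any class of finite VC dimension, any distribution, and any passive algorithm with sample complexity $S_p$, they construct an active algorithm with $S_a(\epsilon,\delta,h^*)=o(S_p(\epsilon/4,\delta,h^*))$ at every nontrivial target $h^*$. Hanneke [8] showed that the active algorithm need not know the distribution. Later work treated uniform classification noise [15] and classified the optimal distribution-dependent rates for general classes [11].

All of these results assume independent, identically distributed examples. Unlabeled data often come instead from a video, a sensor, or a crawl of a network. Earlier work on other kinds of data bounds mistakes together with queries or abstentions, for instance under drifting distributions [14] or with adversarial points injected into an i.i.d. stream [5, 6, 17]. It does not compare active learning with an arbitrary passive algorithm. That comparison is delicate, because a passive algorithm may exploit the dependence in its sample, and one wrong label may ruin its output.

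In this paper we carry out the comparison for general data. We find the exact condition on the data process under which the theorem of [2] holds. We also show that a nearly complete form of the improvement survives on every individual sequence.

### 1.1 A Simple Example: Intervals on Dependent Data

Let the target be an interval in $[0,1]$. Suppose each example $X_i$ is uniformly distributed, with arbitrary dependence between examples. We want the labels of $X_1,\dots,X_{Kt}$ from only $t$ requests.

Cut $[0,1]$ into $M$ equal cells, and spend half the budget on the first $t/2$ examples. There are finitely many pairs consisting of a cell and a label, and each pair that occurs in the data has a first occurrence. So, with probability tending to one, the first $t/2$ examples display every pair that will ever occur. After that, we need requests only in cells that have displayed both labels. There are at most two such cells, and by Markov's inequality they contain more than $t/2$ of the first $Kt$ examples with probability at most $4K/M$. For large $M$ and $t$, we can therefore almost always hand the passive algorithm its exact sample of size $Kt$.

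This argument never uses independence. It uses only that the data do not keep producing new points in a small set. Sequences without that property need a different method.

### 1.2 Our Results

- We prove that, for a process that explores the test distribution, strict improvement over every passive algorithm is possible for every VC class if and only if the process has *sublinear visits* (Theorem 1). For stationary ergodic data, the active algorithm needs to know only the marginal distribution.
- We give algorithms that do not know the distribution at all. For all $\beta$-mixing stationary processes they save any prescribed constant factor. For semialgebraic targets they do so under sublinear visits alone (Theorem 2). Given any bound on the mixing rate, however slow, the improvement is strict (Theorem 3). This extends the distribution-free guarantee of [8] to dependent data.
- On every sequence of points, we save any polylogarithmic factor, except near a set of positions with at most $d\log^* n$ elements up to $n$ (Theorem 4). The constants depend on neither the target nor the sequence.
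- We show that $d\log^* n$ is optimal up to an additive constant, even for saving a factor of $32$ (Theorem 5).

Several ingredients come from earlier work. The pairwise comparison of classifiers, and the tree behind our lower bounds, are adapted from [2]. The sublinear visits condition is Hanneke's [9, 10]. Theorem 1 uses an approximation theorem of Adams and Nobel [1]. Inferring labels through shattered sets is due to Hanneke [8], and our potential in Section 5 is a variant of the shattering probabilities of Goel, Hanneke, Moran and Shetty [6].

## 2 Background and Notation

The instance space $\mathcal X$ is a standard Borel space, and $C$ is a class of measurable classifiers $\mathcal X\to\{-1,+1\}$. The target $h^*\in C$ is fixed and unknown. The data form a random sequence $\mathbb X=(X_1,X_2,\dots)$ with an arbitrary joint law. Error is measured under a *test distribution* $D$, by $\mathrm{er}(h)=D(h\ne h^*)$. The setting of [2] is the case where $\mathbb X$ is i.i.d. from $D$.

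We write $\log$ for $\log_2$. Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and $\log^*n=\min\{k:\mathrm{tow}(k)\ge n\}$.

### 2.1 Sample Complexity on General Data

A passive algorithm maps any finite labeled sequence to a classifier. With budget $t$, it is run on $X_1,\dots,X_t$ and their labels. An active algorithm with budget $t$ reads a finite prefix of $\mathbb X$, as long as it likes, and adaptively requests at most $t$ labels. Both kinds may be randomized.

**Definition 1.** *The* sample complexity *$S(\epsilon,\delta,h^*)$ of an algorithm is the least $s$ such that, for every budget $t\ge s$, its output has error at most $\epsilon$ with probability at least $1-\delta$. We write $S_p$ for passive and $S_a$ for active algorithms. A target is* nontrivial at $\delta$ *if $S_p(\epsilon,\delta,h^*)$ is finite for all $\epsilon>0$ and tends to infinity as $\epsilon\to0$.*

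Asymptotic statements about sample complexities refer to $\epsilon\to0$ with everything else fixed. In [2], algorithms also receive $\delta$ as an input. Our constructions apply to each value of that input separately.

### 2.2 Conditions on the Data

**Definition 2.** *$\mathbb X$ has* sublinear visits *if, for every sequence $A_1,A_2,\dots$ of disjoint measurable sets,*
$$\mathbb E\,\big|\{l: A_l\cap\{X_1,\dots,X_n\}\neq\emptyset\}\big|=o(n).$$

This is the condition $\mathcal C_w$ of Hanneke [10], which arose in the study of consistency in online learning [3, 9]. It holds whenever $\mathbb P(X_i\in A)\le M\,D(A)$ for a constant $M$ and all $i$ and $A$. Indeed, the expectation is then at most $L+nM\,D(\bigcup_{l>L}A_l)$ for every $L$.

The next condition ties the data to the test distribution.

**Definition 3.** *$\mathbb X$* explores *$D$ if each measurable set $A$ almost surely contains some $X_i$ when $D(A)>0$, and almost surely contains none when $D(A)=0$.*

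For $m<n$, let $\beta(m,n)$ be the total variation distance between the joint law of $(X_i)_{i\le m}$ and $(X_i)_{i\ge n}$ and the product of their laws. We call $\mathbb X$ *forgetful* if $\beta(m,n)\to0$ as $n\to\infty$, for each $m$. Independent sequences and $\beta$-mixing processes are forgetful.

We call $C$ *well-behaved* if, for every $k$, the labeled $k$-tuples consistent with some member of $C$ form a measurable set. This is needed only in Theorems 2(b) and 3.

### 2.3 Finite Approximation of VC Classes

Fix a probability measure $\nu$ and a finite measurable partition $\pi$ of $\mathcal X$. The *$\pi$-boundary* of $h$ is the union of the cells in which $h$ takes each of the two labels on a set of positive $\nu$-measure.

**Fact 1 (Adams and Nobel [1]).** *If $C$ has finite VC dimension, then for every probability measure $\nu$ and every $u>0$ there is a finite measurable partition $\pi$ such that every $h\in C$ has $\pi$-boundary of $\nu$-measure at most $u$.*

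## 3 Strict Improvements on Dependent Data

Our main theorem identifies the processes on which active learning dominates passive learning. It is proved in Appendix D.

**Theorem 1.** *Suppose $\mathbb X$ explores $D$. The following are equivalent.*

*(i) $\mathbb X$ has sublinear visits.*

*(ii) For every class $C$ of finite VC dimension and every passive algorithm, there is an active algorithm such that, for all $\delta,\delta'\in(0,1)$ and every $h^*\in C$ that is nontrivial at $\delta$,*
$$S_a(\epsilon,\delta',h^*)=o\big(S_p(\epsilon/2,\delta,h^*)\big).\tag{1}$$

*If (1) is required only for $\delta'>\delta$, then one active algorithm, determined by $C$, $D$ and the passive algorithm, works for all processes that explore $D$ and have sublinear visits.*

*If (i) fails, then (ii) fails for a class of VC dimension $1$ and some $\delta'=\delta$, even with $2$ replaced by any larger constant.*

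Taking $\mathbb X$ i.i.d. and $\delta'=\delta$ recovers Theorem 1 of [2] at nontrivial targets. The following two cases show how much further the result reaches.

**Corollary 1.** *Let $C$ have finite VC dimension, and fix $D$ and a passive algorithm. One active algorithm satisfies (1), for all $\delta'>\delta$ and all targets nontrivial at $\delta$, on each of the following:*

*(a) every stationary ergodic process with marginal $D$;*

*(b) every process for which, for some constant $M$, the law of each $X_i$ given the past has a density with respect to $D$ between $1/M$ and $M$.*

*Proof.* Both kinds have sublinear visits, by the remark after Definition 2, and both avoid each $D$-null set. A set $A$ with $D(A)>0$ is visited in case (a) by the ergodic theorem. In case (b), it is missed for $n$ steps with probability at most $(1-D(A)/M)^n$. □

## 4 Labeling a Long Prefix

As in the interval example, our algorithms reconstruct the passive learner's sample exactly.

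**Definition 4.** *Let $K$ be a positive integer. A* $K$-labeler *for $(C,\mathbb X)$ is a procedure that, given $t$, reads only $X_1,\dots,X_{Kt}$, requests at most $t$ of their labels, and outputs a label for each of them. For every $h^*\in C$, the probability that all $Kt$ labels are correct must tend to $1$ as $t\to\infty$.*

Feeding the output to a passive algorithm gives $S_a(\epsilon,\delta',h^*)\le S_p(\epsilon,\delta,h^*)/K+O(1)$ for all $\delta'>\delta$. This holds for every test distribution and uses no additional unlabeled data.

A *rule of order $m$* is a map $\rho:\mathcal X\to\{-1,+1,?\}$ that may depend, jointly measurably, on the first $m$ labeled examples. It *abstains* where its value is "?". It is *sound*, on a given outcome of $\mathbb X$, if $\rho(X_i)\in\{h^*(X_i),?\}$ for all $i>m$. Put
$$\mathrm{abs}_n(\rho)=\tfrac1n\,\big|\{X_1,\dots,X_n\}\cap\rho^{-1}(?)\big|,$$
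where repeated points count once. Given a countable list of rules, we use the first one not yet refuted, as in Gold's identification by enumeration [7].

**Algorithm 1** (input: a list of rules, $K$, and $t$).

1. Let $s=\lfloor t/2\rfloor$. Request the labels of $X_1,\dots,X_s$.
2. Among the first $t$ rules, select the first that has some order $m\le s$, gives no wrong label to $X_{m+1},\dots,X_s$, and abstains on at most $s$ distinct points among $X_1,\dots,X_{Kt}$. If there is none, output arbitrary labels.
3. Request the label of each distinct point on which the rule abstains. Label the points not yet labeled by the rule.

**Lemma 1.** *Suppose that for every $h^*\in C$ and $\eta>0$ the list contains a finite set $\mathcal R$ with*
$$\limsup_{n\to\infty}\ \mathbb E\big[\min\{\mathrm{abs}_n(\rho):\rho\in\mathcal R\text{ is sound}\}\big]\le\eta,$$
*where $\min\emptyset=1$. Then Algorithm 1 is a $K$-labeler for every $K$.*

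*Proof.* Fix $h^*$ and $\eta$, and let $\mathcal R$ lie within the first $R$ rules. An unsound rule errs at some finite index beyond its order. So with probability $1-o(1)$, step 2 rejects every unsound rule among the first $R$.

By Markov's inequality, with probability at least $1-3K\eta-o(1)$ some sound $\rho\in\mathcal R$ has $\mathrm{abs}_{Kt}(\rho)\le1/(3K)$. For large $t$, this rule passes step 2. On both events the selected rule is among the first $R$, so it is sound and all labels are correct. Since $\eta$ is arbitrary, the lemma follows. □

Suitable lists are constructed in Appendix B. They give the following result.

**Theorem 2.** *Suppose $\mathbb X$ has sublinear visits, and fix $K$. A $K$-labeler for $(C,\mathbb X)$ exists in each of the following cases.*

*(a) $C$ has finite VC dimension. The labeler depends on the process only through a probability measure $\nu$ with respect to which every $X_i$ has an absolutely continuous law.*

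*(b) $C$ is well-behaved and has finite VC dimension, and $\mathbb X$ is forgetful. The labeler does not depend on the process.*

*(c) $\mathcal X=\mathbb R^p$, and each $h\in C$ is a function of the signs of finitely many polynomials. The labeler depends on neither the process nor $C$.*

Case (c) includes linear separators, decision trees, and classifiers computed by ReLU networks.

To pass from constant factors to a strict improvement, we run many labelers and compare the resulting classifiers. The comparison is that of [2, Algorithm 1], carried out under a probability measure $Q$ that each application will specify.

**Algorithm 2** (input: a $K$-labeler for each $K$, a passive algorithm, and $t\ge16$).

1. For $k=1,\dots,\lfloor t^{1/4}\rfloor$, run the $k^3$-labeler with budget $\lfloor t/(4k^2)\rfloor$. Let $h_k$ be the passive algorithm's output on the resulting $n_k=k^3\lfloor t/(4k^2)\rfloor$ labeled examples.
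2. For each $k<l$ with $Q(h_k\ne h_l)>0$, draw $\lfloor\sqrt t\rfloor$ independent points from $Q(\cdot\mid h_k\ne h_l)$ and obtain their labels. Let $M_{kl}$ and $M_{lk}$ be the fractions on which $h_k$ and $h_l$, respectively, are wrong. All other entries of $M$ are $0$.
3. Return an $h_k$ that minimizes $\max_l M_{kl}$.

Each of the first two steps uses at most $t/2$ labels, and
$$kt/8\le n_k\le t^2.\tag{2}$$

**Lemma 2** (after [2, Appendix B]). *If step 2 receives true labels, then with probability at least $1-\sqrt t\,e^{-\lfloor\sqrt t\rfloor/72}$ the output $\hat h$ satisfies $Q(\hat h\ne h^*)\le2\min_kQ(h_k\ne h^*)$.*

*Proof.* Condition on $Q$ and the $h_k$. By Hoeffding's inequality, with the stated probability every $M_{kl}$ is within $1/12$ of its mean. Let $h_{k^*}$ have the least $Q$-error. Each $M_{k^*l}$ has mean at most $1/2$, so the selected index $k$ has $M_{kk^*}\le7/12$. The mean of $M_{kk^*}$ is therefore at most $2/3$. Hence, where the two classifiers disagree, $h_k$ errs on at most twice as much mass as $h_{k^*}$. Elsewhere their errors coincide. □

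Combining this with Theorem 2(b) gives a strict improvement without knowledge of the distribution. The proof is in Appendix C.

**Theorem 3.** *Let $C$ be well-behaved with finite VC dimension, and let $b_1,b_2,\dots$ be positive numbers tending to $0$. For every passive algorithm there is one active algorithm with the following property. For every stationary process with $\sup_m\beta(m,m+g)=O(b_g)$, with $D$ its marginal, for all $0<\delta<\delta'<1$, and for every target nontrivial at $\delta$,*
$$S_a(\epsilon,\delta',h^*)\le o\big(S_p(\epsilon/4,\delta,h^*)\big)+O(\log(1/\epsilon)).$$

The logarithmic term has a counterpart in the i.i.d. theorem of [8], which is stated for expected error and excludes targets with polylogarithmic passive complexity.

## 5 Arbitrary Sequences

Without sublinear visits, strict improvement can fail. We now show that the failures are confined to very few scales. In this section the data are a fixed sequence $x_1,x_2,\dots$, so the results also apply to every outcome of every random process.

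**Theorem 4.** *Let $C$ have VC dimension $d\ge1$, and let $a$ be a positive integer. There are a constant $t_0=t_0(d,a)$ and a deterministic procedure with the following property. For every sequence and every $h^*\in C$, there is a set $\Sigma\subseteq\mathbb N$ with*
$$|\Sigma\cap[1,n]|\le d\log^*n\qquad\text{for all }n.$$
*Given a budget $t\ge t_0$, the procedure reads a finite prefix, makes at most $t$ requests, and labels the first $\lfloor t\log^at\rfloor$ points. For each $n\le t\log^a t$ with $\Sigma\cap(t/2,n]=\emptyset$, its first $n$ labels are correct.*

**Corollary 2.** *For $C$ as above, every positive integer $K$, and every passive algorithm, there is an active algorithm with the following property on every sequence and target. With budget $t$, it returns exactly what the passive algorithm returns from $Kt$ examples, unless $t$ is exceptional. The exceptional budgets up to $T$ meet at most $(3+\log K)\,d\log^*(KT)+O_{d,K}(1)$ of the intervals $[2^j,2^{j+1})$.*

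*Proof.* Take $a=1$ and give the passive algorithm the first $Kt$ labels. For $t\ge\max\{t_0,2^K\}$, they are correct unless $t\in[s/K,2s)$ for some $s\in\Sigma$. Each such range meets at most $3+\log K$ of the intervals, and only $s\le KT$ matter. □

### 5.1 A Counting Potential

For $V\subseteq C$, let $V[i,y]=\{h\in V:h(x_i)=y\}$. For a tuple $Z$ of indices, let $\Pi_V(Z)$ be the number of distinct vectors $(h(x_i))_{i\in Z}$ with $h\in V$.

Fix a distribution $\nu$ on indices and a number $\lambda\ge2$. Let $Z$ consist of $L$ independent draws from $\nu$, where
$$\mathbb P(L=l)=w_l=\frac{\lambda^l}{(1+\lambda)^{l+1}},\qquad l\ge0.$$
Define $\Phi(V)=\mathbb E\,\Pi_V(Z)$. This is monotone in $V$. For nonempty $V$, put $p_y(i)=\Phi(V[i,y])/\Phi(V)$.

**Lemma 3.** *For nonempty $V\subseteq C$,*
$$1\le\Phi(V)\le2\lambda^d,\qquad p_+(i)+p_-(i)\ge1\ \text{ for all }i,\qquad \mathbb E_{i\sim\nu}\,[p_+(i)+p_-(i)]\le1+1/\lambda.$$

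*Proof.* The identity $\mathbb E(1+z)^L=1/(1-\lambda z)$ for small $z$ gives $\mathbb E\binom Lj=\lambda^j$. Sauer's lemma [12] gives $1\le\Pi_V(Z)\le\sum_{j\le d}\binom Lj$. This proves the first claim.

The second follows from $\Pi_{V[i,+]}(Z)+\Pi_{V[i,-]}(Z)=\Pi_V(Z,i)\ge\Pi_V(Z)$.

For the third, let $P_l$ be the mean of $\Pi_V$ on $l$ draws from $\nu$. Since $w_l=(1+1/\lambda)w_{l+1}$, we have $\mathbb E\,\Pi_V(Z,i)=\sum_lw_lP_{l+1}\le(1+1/\lambda)\Phi(V)$. □

### 5.2 The Upper Bound

One distribution $\nu$ can cover all prefixes up to length $2^H$ at the cost of a factor of order $H$. A single potential can therefore serve for an exponentially long stretch of the sequence. We choose the parameters so that it can absorb only $d$ wrong guesses in that stretch.

*Proof (Theorem 4).* **Phases.** Let $\gamma=2(a+2)(d+2)$, and let $H_0$ be an integer that is large in terms of $a$ and $d$. For $k\ge1$, define
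$$N_k=2^{H_{k-1}},\qquad H_k=\lfloor N_k^{1/\gamma}\rfloor.$$
Phase $k$ consists of the indices in $(N_k,N_{k+1}]$. With $u_k=H_k/(2\gamma)$ and $H_0$ large, we have $u_k=\lfloor4^{u_{k-1}}\rfloor/(2\gamma)\ge2^{u_{k-1}}$. Hence $N_k\ge\mathrm{tow}(k)$, and an index $n$ in phase $k$ has $k\le\log^*n$.

In phase $k$ we use the parameters
$$G=H_k^{a+2},\qquad\lambda=G^{d+2}\le\sqrt{N_k},\qquad\theta=G^{-(d+1)},\qquad\nu=\frac1{H_k}\sum_{j=1}^{H_k}\mathrm{Uniform}\{1,\dots,2^j\}.$$
Let $A$ be a set of indices and $2\le n\le N_{k+1}$. Considering the $j$ with $n\le2^j<2n$ gives
$$|A\cap[1,n]|\le2nH_k\,\nu(A).\tag{3}$$

**The run.** To *balance* $V$, repeat the following step while possible. Take the least $i\le N_{k+1}$ with $\max\{p_+(i),p_-(i)\}\le1-\theta/2$, request its label, and replace $V$ by $V[i,h^*(x_i)]$.

For $m\in\mathbb N\cup\{\infty\}$, define *run $m$* as follows. It requests the first $N_1$ labels. At the start of each phase it sets $V=C$ and balances. It then handles the indices $i$ of the phase in order.

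- If $\min\{p_+(i),p_-(i)\}>\theta$, call $i$ *uncertain*. Request its label and leave $V$ unchanged.
- Otherwise, guess the label $y$ with $p_y(i)>\theta$. There is exactly one, since $p_++p_-\ge1$ and $\theta<1/2$.
- If a guess was made and $i\le m$, check it against the true label. If it is wrong, make a *correction*: fix the label, replace $V$ by $V[i,h^*(x_i)]$, and balance.

In every run, $V$ is restricted only by true labels. So $h^*\in V$ and $\Phi(V)\ge1$ throughout.

**Corrections.** A correction multiplies $\Phi$ by at most $\theta$. Since $2\lambda^d\theta^{d+1}=2/G<1$, each phase has at most $d$ corrections. Let $\Sigma$ be the set of indices at which run $\infty$ makes corrections. Then $|\Sigma\cap[1,n]|\le d\log^*n$.

**Requests.** Each balancing request multiplies $\Phi$ by at most $1-\theta/2$. Phase $k$ therefore has at most $(2/\theta)\ln(2\lambda^d)\le\lambda\le\sqrt{N_k}$ of them, where the first inequality holds because $G$ is large.

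When $V$ is balanced, each uncertain $i\le N_{k+1}$ has $p_+(i)+p_-(i)-1>\theta/2$. By Lemma 3 and Markov's inequality, the uncertain indices have $\nu$-measure at most $2/(\lambda\theta)=2/G$. A phase uses at most $d+1$ balanced sets $V$. So by (3), for $n$ in phase $k$, the number of uncertain indices met in that phase up to $n$ is at most
$$\frac{4(d+1)n}{H_k^{a+1}}\le\frac{4(d+1)n}{\log^{a+1}n}.$$
The right side is increasing for $n\ge N_1$. Summing over phases, and not counting checks, any run labels the first $n>N_1$ points with at most
$$N_1+(\log^*n)\Big(\sqrt n+\frac{4(d+1)n}{\log^{a+1}n}\Big)$$
requests. For $n=\lfloor t\log^at\rfloor$, this is at most $t/2$ once $t\ge t_0(d,a)$.

**The procedure.** Given $t$, request the first $m=\lfloor t/2\rfloor$ labels, which pays for all checks. Then carry out run $m$ up to index $\lfloor t\log^at\rfloor$. This reads no point beyond the end of the last phase it enters. Run $m$ coincides with run $\infty$ until it reaches the first element of $\Sigma$ above $m$, and all final labels of run $\infty$ are correct. □

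### 5.3 Lower Bounds

One construction gives both the optimality of Theorem 4 and the converse in Theorem 1. It extends the tree of [2, Theorem 6] to $d$ interleaved trees.

Take disjoint nonempty measurable sets, called *cells*, grouped into *blocks* $1,2,\dots$, with $m_j$ cells in block $j$. Number the cells $1,2,\dots$ block by block. Blocks $1,\dots,d$ are *roots*, and cell number $i$ *opens* block $d+i$. This block comes later than the one containing the cell. Regard each cell as the parent of the cells in the block it opens.

A set of cells is *admissible* if it has at most one cell in each block and contains the parent of each of its cells outside the root blocks. Let $C$ consist of the classifiers that are positive exactly on the union of an admissible set.

The positive cells under each root form a path. So, given two points under the same root, either they cannot both be positive or one being positive forces the other to be. Points outside the cells are always negative. It follows that $C$ has VC dimension at most $d$. One point from each root block gives a shattered set, so the dimension is exactly $d$.

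**Lemma 4.** *Let $0<\alpha\le1/8$. Suppose that $\alpha m_1\ge2$, that $\sum_{j'<j}m_{j'}\le2^{-j}m_j$ for all $j$, and that each cell of block $j$ has $D$-measure at least $2\epsilon_j>0$. Let $t_j=\lfloor\alpha m_j\rfloor-1$. For every process and every active algorithm, there is a target $h^*\in C$, with an infinite path under each root, such that the following holds. Whenever $h^*$ has a positive cell in block $j$, the algorithm with budget $t_j$ has error at most $\epsilon_j$ with probability at most $4\alpha$.*

*Proof.* We choose the positive cells $c_1,c_2,\dots$ in turn. At step $r$, let $j_r$ be the first block that has no chosen cell and is either a root or opened by a chosen cell. The $j_r$ increase strictly, so every such block is eventually treated.

Let $g_r\in C$ be positive exactly on $c_1,\dots,c_{r-1}$. Run the algorithm with budget $t_{j_r}$ and target $g_r$, and let $R_r$ be the random set of cells in which it requests a label. Add to $R_r$ any cell $c$ of block $j_r$ such that, within that block, the output differs on measure at most $\epsilon_{j_r}$ from the classifier positive only on $c$. By the triangle inequality, at most one cell is added. Thus $|R_r|\le\alpha m_{j_r}$.

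Choose $c_r$ in block $j=j_r$ to minimize
$$\mathbb P(c\in R_r)+2^j\sum_{r'<r}\mathbb P(c\in R_{r'}).$$
The average of this quantity over the block is at most $\alpha+2^j\alpha\sum_{j'<j}m_{j'}/m_j\le2\alpha$. Hence $\mathbb P(c_r\in R_r)\le2\alpha$, and $\mathbb P(c_r\in R_{r'})\le2\alpha\,2^{-j_r}$ for all $r'<r$.

Let $h^*$ be positive on all the chosen cells. For each $r$, the probability that $R_r$ contains any of $c_r,c_{r+1},\dots$ is at most $4\alpha$. Outside this event, the runs with targets $h^*$ and $g_r$ coincide when given the same data and random bits. Since $c_r\notin R_r$, the output then has error greater than $\epsilon_{j_r}$. □

**Theorem 5.** *For every $d\ge1$ there are a class of VC dimension $d$ on $\mathbb N$, a test distribution, a passive algorithm and a constant $c$ such that the following holds on the sequence $x_i=i$. For every active algorithm, there are a target and a set of budgets $\mathcal T\subseteq\{2^{j^2+1}-1:j\ge1\}$ with*
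$$|\mathcal T\cap[1,n]|\ge d\log^*n-c\qquad\text{for all }n.$$
*For each $t\in\mathcal T$, with probability at least $1/2$, the active algorithm with budget $t$ has larger error than the passive algorithm with $32t$ examples.*

*Proof.* Let the cells be the singletons of $\mathbb N$ in order, with $m_j=2^{j^2+4}$ and $\alpha=1/8$. The growth conditions of Lemma 4 hold, and $t_j=2^{j^2+1}-1$. Block $j$ ends by position $2m_j\le32t_j$.

Give each point of block $j$ mass $2\epsilon_j$, where $\epsilon_{j+1}=\epsilon_j/(4m_{j+1})$ and $\epsilon_1$ makes the total mass $1$. The blocks after $j$ have total mass $\sum_{l\ge j}\epsilon_l/2\le\epsilon_j$. The passive algorithm labels positive exactly the positive examples it has seen, so from $32t_j$ examples it has error at most $\epsilon_j$.

Take the target from Lemma 4, and let $\mathcal T$ consist of the $t_j$ for the blocks containing a positive cell. It remains to count these.

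Let $j_1<j_2<\cdots$ be the blocks along one of the $d$ paths. Then $j_1\le d$ and $j_{l+1}\le d+2^{j_l^2+5}$. Fix $J\ge d$ such that $(d+2^{j^2+5})^3\le2^{j^3}$ for all $j\ge J$. With $v_l=\max\{j_l,J\}^3$, we have $v_{l+1}\le2^{v_l}$. Hence $t_{j_l}\le2^{v_l}\le\mathrm{tow}(l+c')$ for a constant $c'=c'(d)$. Each path thus contributes at least $\log^*n-c'-1$ budgets up to $n$, and different paths use different blocks. □

Consider any procedure with the labeling guarantee of Theorem 4, even for only $32t$ points, and feed its labels to this passive algorithm. Its set $\Sigma$ must meet $(t/2,32t]$ for all large $t\in\mathcal T$, and these intervals are disjoint for large $t$. So $|\Sigma\cap[1,n]|\ge d\log^*n-O(1)$, which matches Theorem 4.

## 6 Discussion and Open Questions

The asymptotic advantage of active learning does not come from independent sampling. Finite VC dimension alone provides it at almost all scales. For processes that explore the test distribution, sublinear visits is exactly the condition under which it holds without exception.

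The results have limitations. We make no claim of computational efficiency. The labelers of Theorem 2 use no additional unlabeled data, but the algorithms of Theorems 1, 3 and 4 may read very long prefixes. Also, the converse in Theorem 1 may need $\delta$ close to $1$, because a process can violate sublinear visits on an event of small probability.

**Open Questions:** Does every well-behaved VC class have a $K$-labeler that works for all processes with sublinear visits, with no knowledge of the process? Theorem 2 settles this for forgetful processes and for semialgebraic targets, but we do not know the answer even for stationary ergodic data. It would also be useful to know how the bound $d\log^*n$ changes when the learner can read only polynomially far ahead.

# Appendix

## A A Uniform Form of Sublinear Visits

Let $\nu$ be a probability measure with respect to which every $X_i$ has an absolutely continuous law. One choice is $\nu(A)=\sum_i2^{-i}\,\mathbb P(X_i\in A)$. Define
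$$\mu_n(A)=\tfrac1n\,\mathbb E\,\big|\{X_1,\dots,X_n\}\cap A\big|,\qquad\psi(u)=\sup\{\mu_n(A):n\ge1,\ \nu(A)\le u\}.$$
Each $\mu_n$ is a measure of total mass at most $1$, and $\mu_n\ll\nu$. The next lemma is an analogue, in expectation, of a relation between sublinear visits and the process with duplicates removed that appears in [4].

**Lemma 5.** *If $\mathbb X$ has sublinear visits, then $\psi(u)\to0$ as $u\to0$.*

*Proof.* Suppose instead that, for some $c>0$, we have $\psi(u)>3c$ for all $u>0$. Put $n_0=0$. Given $n_{k-1}$, use absolute continuity to choose $u>0$ such that $\nu(A)\le u$ implies $\mu_n(A)\le c2^{-k}$ for all $n\le n_{k-1}$. Then choose $A_k$ and $n_k$ with $\nu(A_k)\le u$ and $\mu_{n_k}(A_k)>3c$. Necessarily $n_k>n_{k-1}$.

The sets $B_k=A_k\setminus\bigcup_{l>k}A_l$ are disjoint, and $\mu_{n_k}(B_k)>2c$. Identify $\mathcal X$ with a Borel subset of $[0,1]$, and cut $B_k$ by finer and finer dyadic grids. The number of pieces hit by $X_1,\dots,X_{n_k}$ increases to the number of distinct points among them in $B_k$. By monotone convergence, $B_k$ has a finite partition of which at least $cn_k$ pieces are hit in expectation. The pieces of all the $B_k$ together violate Definition 2. □

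## B Proof of Theorem 2

In each case we give a countable list of rules and verify the hypothesis of Lemma 1. In cases (b) and (c), the measure $\nu$ of Appendix A appears only in the analysis.

**(a)** By Fact 1, choose partitions $\pi_1,\pi_2,\dots$ such that every $\pi_\ell$-boundary has $\nu$-measure at most $2^{-\ell}$. List all rules of order $0$ that are constant on each cell of some $\pi_\ell$.

Given $h^*$ and $\ell$, consider the rule that abstains on the $\pi_\ell$-boundary of $h^*$ and agrees with $h^*$ $\nu$-almost everywhere on each other cell. The data almost surely avoid any fixed $\nu$-null set, so this rule is almost surely sound. It satisfies $\mathbb E\,\mathrm{abs}_n\le\psi(2^{-\ell})$ for all $n$. By Lemma 5, this tends to $0$ as $\ell\to\infty$.

**(b)** For $m\le n$, let $V_{m,n}$ be the set of $h\in C$ that agree with $h^*$ on $X_m,\dots,X_n$. For $T\subseteq\{1,\dots,m-1\}$, write $X_T=(X_i)_{i\in T}$. Say that a label $y$ is *plausible* at $x$ if $\{h\in V_{m,n}:h(x)=y\}$ shatters $X_T$. Here a set of classifiers shatters the empty tuple if it is nonempty.

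The rule $\rho_{T,m,n}$, of order $n$, abstains if both labels are plausible. Otherwise it outputs the plausible label, or $+1$ if there is none. The list consists of all these rules. They are measurable because $C$ is well-behaved.

Call a finite tuple $s$ of points *free* if there is an $m$ such that $V_{m,n}$ shatters $s$ for all $n\ge m$. Increasing $m$ preserves this property. So, for every $n_0$, whether $s$ is free is a measurable function of $s$ and $(X_i)_{i\ge n_0}$. For fixed $s$, let $q(s)=\mathbb P(s\text{ is free})$.

*Claim. If a random tuple $s$ is determined by $X_1,\dots,X_j$ for some $j$, then $\mathbb 1[s\text{ is free}]=q(s)$ almost surely.*

Let $j'\ge j$, and let $F$ be an event determined by $X_1,\dots,X_{j'}$. For every $n_0>j'$,
$$\big|\mathbb P(F,\ s\text{ is free})-\mathbb E[\mathbb 1_F\,q(s)]\big|\le\beta(j',n_0).$$
Letting $n_0\to\infty$ gives $\mathbb P(s\text{ is free}\mid X_1,\dots,X_{j'})=q(s)$. Letting $j'\to\infty$, Lévy's zero–one law proves the claim.

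Let $E_{T,m}$ be the event that $V_{m,n}$ shatters $X_T$ for all $n\ge m$ and that no tuple $(X_T,X_i)$ is free. The empty tuple is free, and no free tuple is longer than the VC dimension. Taking a largest $T$ with $X_T$ free shows that these countably many events cover the probability space.

Fix $T$ and $m$. On $E_{T,m}$, every rule $\rho_{T,m,n}$ is sound. Indeed, for $i>n$ the set $\{h\in V_{m,n}:h(X_i)=h^*(X_i)\}$ contains $V_{m,i}$, so the true label is plausible at $X_i$.

We now bound the abstentions. The rule $\rho_{T,m,n}$ abstains on
$$A_n=\{x:V_{m,n}\text{ shatters }(X_T,x)\},$$
and these sets decrease with $n$. Let $B=\{x:q(X_T,x)=1\}$ and $U_n=A_n\setminus B$. By the claim, almost surely on $E_{T,m}$ no data point lies in $B$.

If $x\in\bigcap_nA_n$, then $(X_T,x)$ is free. So for each fixed $x$, the claim gives $\mathbb P(x\in\bigcap_nU_n)=0$. By Fubini's theorem, $\nu(U_n)\to0$ almost surely.

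The set $U_n$ is determined by $X_1,\dots,X_n$. For $N\ge n_0>n$, discard the points before $X_{n_0}$ and replace the rest by an independent copy. This gives
$$\mathbb E\big[\mathbb 1_{E_{T,m}}\,\mathrm{abs}_N(\rho_{T,m,n})\big]\le\tfrac1N\,\mathbb E\big|\{X_1,\dots,X_N\}\cap U_n\big|\le\frac{n_0}N+\beta(n,n_0)+\mathbb E\,\psi(\nu(U_n)).$$
Let $N\to\infty$ and then $n_0\to\infty$. The limit superior of the left side is at most $\mathbb E\,\psi(\nu(U_n))$. This tends to $0$ as $n\to\infty$, by Lemma 5 and bounded convergence.

Given $\eta$, choose finitely many events $E_{T,m}$, say $L$ of them, whose union has probability at least $1-\eta/2$. For each one, choose $n$ with $\mathbb E\,\psi(\nu(U_n))\le\eta/(2L)$. The resulting $L$ rules satisfy the hypothesis of Lemma 1.

**(c)** For a degree $g$ and a finite set $T$ of indices, let $Z_{g,T}$ be the common zero set of all polynomials of degree at most $g$ that vanish on $X_T$. A rule is given by $g$ and a finite list of triples $(T,O,y)$, where $O$ is a finite union of open boxes with rational corners and $y$ is a label. At $x$, it outputs the label of the first triple with $x\in Z_{g,T}\cap O$, and abstains if there is none. There are countably many such rules.

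Let $h^*$ be a function of the signs, in $\{-,0,+\}$, of finitely many polynomials of degree at most $g$. The points with sign vector $\sigma$ form a set $Z_\sigma\cap O_\sigma$ on which $h^*$ is constant, say equal to $y_\sigma$. Here $Z_\sigma$ is defined by the equalities in $\sigma$, and the open set $O_\sigma$ by the strict inequalities. Given $u>0$, choose finite unions of rational open boxes $O'_\sigma\subseteq O_\sigma$ such that $W=\bigcup_\sigma(O_\sigma\setminus O'_\sigma)$ has $\nu(W)\le u$.

Let $T_\sigma(m)=\{i\le m:X_i\in Z_\sigma\}$. The polynomials of degree at most $g$ that vanish on $X_{T_\sigma(m)}$ form finite-dimensional spaces that decrease with $m$, so these spaces stabilize. Choose $m$ such that, with probability at least $1-\eta/2$, they have stabilized by time $m$ for every $\sigma$.

On that event, $Z_{g,T_\sigma(m)}$ lies in $Z_\sigma$ and contains every data point of $Z_\sigma$. The rule with triples $(T_\sigma(m),O'_\sigma,y_\sigma)$ is then sound, and it abstains only on data points in $W$. It belongs to the finite set $\mathcal R$ obtained by letting each index set range over the subsets of $\{1,\dots,m\}$. The expectation in Lemma 1 is thus at most $\eta/2+\psi(u)$, which is at most $\eta$ for small $u$. □

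## C Proof of Theorem 3

The processes in question are forgetful and have sublinear visits. Run Algorithm 2 with the labelers of Theorem 2(b). Choose $g$ with $2^tb_g\le1/t$, and let $Q$ be the empirical distribution of the points $X_{t^2+ig}$ for $1\le i\le2^t$. Step 2 can request the labels of these points directly.

By (2), the classifiers $h_k$ depend on the data only through $X_1,\dots,X_{t^2}$. We apply the standard decoupling argument for mixing sequences (see [16]). Replace the $2^t$ test points by independent draws from $D$, one at a time, starting from the last. Each replacement changes their joint law with $X_1,\dots,X_{t^2}$ by at most $\sup_m\beta(m,m+g)$ in total variation. The total change is $O(1/t)$.

By Hoeffding's inequality, with probability $1-o(1)$ as $t\to\infty$, we therefore have $|Q(h_k\ne h^*)-\mathrm{er}(h_k)|\le2^{-t/4}$ for all $k$. By Lemma 2, with probability $1-o(1)$,
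$$\mathrm{er}(\hat h)\le2\min_k\mathrm{er}(h_k)+3\cdot2^{-t/4}.$$

Fix $k$. If $t\ge8S_p(\epsilon/4,\delta,h^*)/k$, then (2) and Definition 4 give $\mathrm{er}(h_k)\le\epsilon/4$ with probability at least $1-\delta-o(1)$. None of the $o(1)$ terms depends on $\epsilon$. So there is a constant $t_k$, independent of $\epsilon$, with
$$S_a(\epsilon,\delta',h^*)\le1+\max\big\{t_k,\ 8S_p(\epsilon/4,\delta,h^*)/k,\ 4\log(6/\epsilon)\big\}.$$
Since $k$ is arbitrary, the theorem follows. □

## D Proof of Theorem 1

The proof has three parts. We first show that an exploring process lets the learner obtain labels for points it generates itself. We then use this to run Algorithm 2 with $Q=D$, which proves sufficiency. Finally, we embed the construction of Section 5.3 in any process that lacks sublinear visits.

**Lemma 6.** *Suppose $\mathbb X$ explores $D$ and $C$ has finite VC dimension. Let $\kappa>0$, and suppose the learner draws a point $z$ from a distribution $P\ll D$ of its choice. With one label request, it can produce a label that equals $h^*(z)$ with probability at least $1-\kappa$. The method does not depend on the law of $\mathbb X$.*

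*Proof.* Take the partitions $\pi_\ell$ of Appendix B(a) with $\nu=D$. Choose $\ell$ so that every set of $D$-measure at most $2^{-\ell}$ has $P$-measure at most $\kappa$. Request and return the label of the first data point in the $\pi_\ell$-cell of $z$.

For fixed $h^*$, there is a single $D$-null set $\mathcal N$ with two properties. It contains all null cells of all the partitions. Outside it, $h^*$ is constant on each non-boundary cell of each partition. Almost surely, the data and $z$ avoid $\mathcal N$, and the data visit every cell of positive measure. So the search ends, and the answer is correct unless $z$ lies in the $\pi_\ell$-boundary of $h^*$. That event has probability at most $\kappa$. □

*Proof (Theorem 1).* **Sufficiency for $\delta'>\delta$.** Assume (i). Since $\mathbb X$ explores $D$, we may take $\nu=D$ in Theorem 2(a). Run Algorithm 2 with these labelers and $Q=D$. Obtain the labels in step 2 from Lemma 6 with $\kappa=t^{-4}$. This algorithm depends only on $C$, $D$ and the passive algorithm.

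By Lemma 2 and a union bound, with probability $1-o(1)$ as $t\to\infty$,
$$\mathrm{er}(\hat h)\le2\min_k\mathrm{er}(h_k).\tag{4}$$
Fix $k$, and let $t\ge8S_p(\epsilon/2,\delta,h^*)/k$. By (2), $n_k\ge S_p(\epsilon/2,\delta,h^*)$. With probability $1-o(1)$, the classifier $h_k$ is the passive output on the correctly labeled sample. Hence $\mathbb P(\mathrm{er}(h_k)>\epsilon/2)\le\delta+o(1)$.

The $o(1)$ terms do not depend on $\epsilon$. So for $\delta'>\delta$ there is a constant $t_k$, independent of $\epsilon$, such that
$$S_a(\epsilon,\delta',h^*)\le1+\max\big\{t_k,\ 8S_p(\epsilon/2,\delta,h^*)/k\big\}.\tag{5}$$
At a nontrivial target, this gives $\limsup_{\epsilon\to0}S_a(\epsilon,\delta',h^*)/S_p(\epsilon/2,\delta,h^*)\le8/k$. As $k$ is arbitrary, (1) follows.

**Sufficiency for all $\delta'$.** Now the algorithm may use the law of $\mathbb X$. (Simulated copies of a dependent process are used for online prediction in [13].) For each $k$ in step 1, it generates its own independent copy of $(X_1,\dots,X_{n_k})$ and runs the labeler on that copy. It answers each request by Lemma 6, with $\kappa=t^{-4}$ and $P$ the law of the relevant coordinate.

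The copies contain at most $t^3$ points in all. So with probability at least $1-1/t$, none of them lies in the boundary of the partition assigned to it, and all answers are correct. Inequality (4) holds as before.

Choose $R$ with $\delta^R<\delta'$, fix $k$, and let $t\ge8S_p(\epsilon/2,\delta,h^*)/k$. With probability $1-o(1)$, the classifiers $h_k,\dots,h_{k+R-1}$ equal the outputs of $R$ independent passive runs on correctly labeled samples. Each sample has size at least $S_p(\epsilon/2,\delta,h^*)$. So all $R$ classifiers have error above $\epsilon/2$ with probability at most $\delta^R+o(1)$. This gives (5), and hence (1), for all $\delta$ and $\delta'$.

**Necessity.** Suppose (i) fails. Then there are disjoint measurable sets $A_1,A_2,\dots$ and $c\in(0,1]$ such that, for infinitely many $n$, the expected number of them hit by $X_1,\dots,X_n$ is at least $2cn$. We build blocks for Lemma 4 with $d=1$ and $\alpha=c/32$.

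At stage $j$, discard a finite initial segment of the sets $A_l$. Take it long enough to include all sets used or discarded earlier and, if $j\ge2$, to leave total $D$-measure at most $\epsilon_{j-1}/(j-1)$. Discarding finitely many sets changes the number hit by a bounded amount. So there are an arbitrarily large $n_j$ and a finite family of remaining sets, of which $X_1,\dots,X_{n_j}$ hit at least $cn_j$ in expectation.

Assign the sets of this family independently and uniformly to $n_j$ groups, and identify each group with its union. If $N\le n_j$ sets are hit, then a given group is hit with probability $1-(1-1/n_j)^N\ge N/(2n_j)$. Some fixed assignment therefore has average hitting probability at least $c/2$. Under that assignment, at least $cn_j/4$ groups are each hit with probability at least $c/4$.

These groups are the cells of block $j$. Since $m_j\ge cn_j/4$, taking $n_j$ large ensures the growth conditions of Lemma 4. Each cell has positive $D$-measure, because $\mathbb X$ explores $D$. Let $\epsilon_j$ be half the least of these measures. By construction, the blocks after $j$ have total measure at most $\epsilon_j/j$, and $\epsilon_j\to0$.

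Consider the passive algorithm whose output is positive exactly on the cells where it has seen a positive example and on their ancestors. Let $\delta=1-c/4$. Given any active algorithm, take $h^*$ from Lemma 4, and let $j$ be any of the infinitely many blocks in which $h^*$ has a positive cell.

With probability at least $c/4$, this cell is hit within $n_j$ steps. From then on, the passive algorithm errs only in later blocks. The active algorithm with budget $t_j$ reaches error $\epsilon_j$ with probability at most $4\alpha=c/8<1-\delta$. Thus
$$S_p(\epsilon_j/j,\delta,h^*)\le n_j,\qquad S_a(\epsilon_j,\delta,h^*)>t_j\ge c^2n_j/128-2.\tag{6}$$

The first inequality shows that $S_p(\epsilon,\delta,h^*)$ is finite for all $\epsilon>0$. From any finite sample, the passive algorithm misses some positive cell, so its error is positive. For each fixed sample size, the probability of error at most $\epsilon$ therefore tends to $0$ with $\epsilon$. Hence $S_p(\epsilon,\delta,h^*)\to\infty$, and $h^*$ is nontrivial at $\delta$.

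Finally, fix any constant $M\ge2$. For $j\ge M$ as above, (6) gives $S_p(\epsilon_j/M,\delta,h^*)\le n_j$. Therefore
$$\limsup_{\epsilon\to0}\ \frac{S_a(\epsilon,\delta,h^*)}{S_p(\epsilon/M,\delta,h^*)}\ge\frac{c^2}{128}>0,$$
and (ii) fails. □
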